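# A LOWER BOUND AND A LIMIT THEOREM FOR THE VOLUME OF TRIMMED $k$-MEANS TOLERANCE ZONES

Claude

*Autonomous unpublished manuscript*

The optimal zone of a trimmed $k$-mean, a union of $k$ equal balls, has been proposed as a tolerance region. We study it as $k\to\infty$ in dimension $p\ge2$, for continuous densities that vanish at infinity and have no flat parts at positive height. Whatever convex penalties are used, its volume exceeds that of the highest density region by a fixed amount.

For penalties regularly varying at zero with positive index, we find the weak limit of the zone. It is porous over a band of density levels, and at its outer edge the fraction of space filled jumps from $0$ to the sphere packing density. The limiting volume ratio lies strictly between $1$ and $2$, and $2$ is the best bound valid for all dimensions, penalties and densities. The results hold for population zones, and almost surely for sample zones when $k\log k=o(n)$.

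*Key words and phrases.* Trimmed $k$-means, tolerance zones, highest density regions, quantization, sphere packing.

## 1. Introduction.

García-Escudero, Gordaliza and Matrán [G-G-M (1999)] proved a central limit theorem for the generalized trimmed $k$-means of Cuesta-Albertos, Gordaliza and Matrán (1997) and used these estimators to build multivariate tolerance regions. For a law $P$ on $\mathbb R^p$ with density $f$, a penalty $\Phi$ and a level $\alpha$, the region is the set $Z$ which, together with a set $M$ of $k$ centers, minimizes
$$\int_Z\Phi\big(d(x,M)\big)\,dP(x)\qquad\text{subject to}\qquad P(Z)=1-\alpha .$$
This optimal zone is a union of $k$ balls with a common radius.

Section 5 of G-G-M (1999) names small volume as a goal for such regions. It suggests that, with a suitable $k$, the method could be connected with the search for highest density regions [Hyndman (1996)]. The highest density region $H=\{f\ge c_H\}$ has the least volume among sets of probability $1-\alpha$, and other distribution-free methods estimate it consistently [Lei, Robins and Wasserman (2013)]. With $k$ fixed, the zone can approach $H$ only if $H$ is itself a union of balls, so $k$ must grow. Unions of many small equal balls can approximate $H$ arbitrarily well.

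We show that the optimal unions do not. Let $p\ge2$, and let $f$ be continuous and vanish at infinity, with null level sets at positive heights. Let $k\to\infty$, with $k\log k=o(n)$ in the case of a sample of size $n$.

Theorem 4.1 says that no sequence of convex penalties brings the volume within a fixed $\delta>0$ of that of $H$. Theorem 4.2 identifies the limit when $\Phi$ is regularly varying at zero with index $q>0$, as is $\Phi(x)=x^q$. Near a point $x$, the zone then fills a fraction $\tau(f(x)/c)$ of space, where the profile $\tau$ depends only on $p$ and $q$. The profile vanishes below $1$, and $\tau(1)$ is the sphere packing density of $\mathbb R^p$. The limiting volume is more than that of $H$ and less than twice that of $H$.

Theorem 5.1 then lets $p\to\infty$. For fixed $q$, $\tau(t)$ tends to the survival probability of a Galton–Watson process with Poisson offspring of mean $t$. For normal laws the limiting volume ratio tends to $e^{1-\gamma_E}\log2\approx1.058$, where $\gamma_E$ is Euler's constant. It tends to $e/2$ if instead $q/p\to\infty$.

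Earlier theory for trimmed $k$-means includes consistency and asymptotic normality for fixed $k$, in the papers cited above, and risk bounds [Brécheteau, Fischer and Levrard (2021)]. We know of no previous description of the zone for large $k$. Without trimming, large $k$ is the subject of Zador (1982) and Graf and Luschgy (2000), whose subdivision into cubes we use.

The closest work is Bourne, Schmitzer and Wirth (2018) on unbalanced quantization in the plane, where the cost saturates on a prescribed length scale. They found the asymptotic cost and density of centers from the hexagonal lattice, and observed that regions of low density may receive no centers. In our problem the dimension is arbitrary, the length scale is itself determined by the trimming constraint, and the object of interest is the covered set.

The key step is to replace the constraints by a fixed radius and a price for each center. The covered fraction is then a derivative of the optimal value with respect to the radius, so it can be found without knowing the optimal arrangement of centers.

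Section 2 fixes notation, and Section 3 studies the priced problem. The main results are proved in Section 4. Section 5 treats high dimensions. Section 6 gives examples, including the sharpness of the factor $2$.

## 2. Notation and preliminaries.

We write $|A|$ for Lebesgue measure, $I_A$ for an indicator and $v_p$ for the volume of the unit ball. The level $\alpha\in(0,1)$ is fixed, and $P$ has a density $f$ satisfying the following condition.

**(D)** $f$ is continuous, tends to $0$ at infinity, and $|\{f=t\}|=0$ for every $t>0$.

Finite mixtures of nonsingular normal laws satisfy (D). Under (D) there is a unique $c_H\in(0,\max f)$ such that $H=\{f\ge c_H\}$ has probability $1-\alpha$. Expanding $\int(g-I_H)(c_H-f)$ shows that, for integrable $g:\mathbb R^p\to[0,1]$,
$$c_H\Big(\int g-|H|\Big)=\int|g-I_H|\,|f-c_H|+\int gf-(1-\alpha).\tag{1}$$

For a finite set $M$, let $\overline B(M,r)=\{x:d(x,M)\le r\}$. Each Voronoi cell is star-shaped about its center, so
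$$|\overline B(M,\lambda r)|\le\lambda^p|\overline B(M,r)|,\qquad\lambda\ge1.\tag{2}$$
A set is *$a$-separated* if its points have mutual distances at least $a$. The sphere packing density $\Delta_p$ is the limit, as $r\to0$, of the largest value of $v_pr^p\#M$ over $2r$-separated subsets $M$ of the unit cube. We have $\Delta_1=1$, and $0<\Delta_p<1$ for $p\ge2$ [Rogers (1964)].

A *penalty* is a continuous, strictly increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. For a probability measure $Q$, put
$$V_Q(M)=\int_0^\infty\big(1-\alpha-Q(\overline B(M,r))\big)_+\,d\Phi(r).\tag{3}$$
This is the integral over $(0,1-\alpha)$ of the quantile function of $\Phi(d(\cdot,M))$ under $Q$. It is therefore $1-\alpha$ times the trimmed variation of G-G-M (1999), including when $Q$ has atoms.

DEFINITION 1. A *trimmed $k$-mean* of $Q$ is a minimizer $M$ of $V_Q$ among sets of at most $k$ points. Its *optimal zone* is $Z=\overline B(M,r)$, where $r$ is the least radius with $Q(\overline B(M,r))\ge1-\alpha$.

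Minimizers exist [Cuesta-Albertos, Gordaliza and Matrán (1997)]. They need not be unique, and our results hold for any choice.

Let $\|Q-P\|_k$ be the supremum of $|Q(\overline B(M,r))-P(\overline B(M,r))|$ over $\#M\le k$ and $r\ge0$. Since $P(\overline B(M,r))$ is continuous in $r$, an optimal zone of $Q$ satisfies
$$|P(Z)-(1-\alpha)|\le\|Q-P\|_k.\tag{4}$$

DEFINITION 2. A sequence $(Q_n,k_n)$ is *admissible* if $k_n\to\infty$ and $\|Q_n-P\|_{k_n}\to0$. We then write $M_n$, $r_n$ and $Z_n$ for a trimmed $k_n$-mean of $Q_n$, its radius and its zone.

The population case is $Q_n=P$. For the empirical measures $P_n$ of an i.i.d. sequence with law $P$, the sequence $(P_n,k_n)$ is almost surely admissible whenever $k_n\to\infty$ and $k_n\log k_n=o(n)$. Indeed, for fixed $p$, unions of $k$ balls have Vapnik–Chervonenkis dimension $O(k\log k)$ [Blumer, Ehrenfeucht, Haussler and Warmuth (1989)]. Hence $E\|P_n-P\|_k=O(\sqrt{k\log k/n})$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. The bounded differences inequality and the Borel–Cantelli lemma give almost sure convergence.

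## 3. The problem with a price for centers.

### 3.1. *The limiting value.*

Fix $p$ and $\beta>0$; later $\beta=q/p$. A *weight* is a nonnegative continuous function vanishing at infinity. A *simple set* is a finite union of bounded half-open boxes, or the complement of such a union.

Let $U(M,\varepsilon)$ be the union of the closed balls of volume $\varepsilon$ centered at the points of $M$. Their radius is $R=(\varepsilon/v_p)^{1/p}$. For a finite set $M$, a simple set $A$ and a weight $w$, define
$$C(u)=\int_{A\cap U(M,u\varepsilon)}w,\qquad G_\varepsilon(M,A,w)=(\beta+1)\int_0^1C(u)u^{\beta-1}du,$$
$$J_\varepsilon(M,A,w)=G_\varepsilon(M,A,w)-\varepsilon\,\#(M\cap A).$$
Equivalently, $G_\varepsilon=\int_Aw(x)\max_{m\in M}K_\varepsilon(x-m)\,dx$, where
$$K_\varepsilon(x)=\frac{\beta+1}{\beta}\big(1-(\|x\|/R)^{p\beta}\big)_+,\qquad\int K_\varepsilon=\varepsilon.$$
The following facts are immediate.

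(a) $J_\varepsilon$ is additive in $A$.

(b) Deleting a point $m$ lowers $G_\varepsilon$ by at most $\varepsilon\sup\{w(x):\|x-m\|\le R\}$.

(c) $0\le J_\varepsilon(M,A,w)-J_\varepsilon(M\cap A,A,w)\le\frac{\beta+1}{\beta}\|w\|_\infty\,|\{x\in A:d(x,A^c)\le R\}|$.

A change of variable gives, for $a>0$,
$$a^{-1}J_{a\varepsilon}(M,A,a^{\beta+1}w)=(\beta+1)\int_0^aC(u)u^{\beta-1}du-\varepsilon\,\#(M\cap A).\tag{5}$$

On a bounded set we may take the weight to be a constant $t\ge0$. Put
$$h_L(t)=L^{-p}\sup\{J_1(M,[0,L)^p,t):M\subset[0,L)^p\}.$$
This function is convex and nondecreasing, has Lipschitz constant at most $(\beta+1)/\beta$, and vanishes on $[0,1]$.

LEMMA 3.1. *The limit $h=\lim_{L\to\infty}h_L$ exists. For every simple set $A$ and every weight $w$,*
$$\lim_{\varepsilon\to0}\ \sup_MJ_\varepsilon(M,A,w)=\int_Ah(w).$$

PROOF. Fix $L$ and tile $\mathbb R^p$ with half-open cubes of side $L\varepsilon^{1/p}$. By scaling, the supremum of $J_\varepsilon(M,T,t)$ over subsets $M$ of a tile $T$ is $|T|h_L(t)$.

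For a lower bound, take a nearly optimal set for the constant $\inf_Tw$ in each of the finitely many tiles $T\subset A$ with $\inf_Tw>1$. Apply (a) and (c) to the union of these sets.

For an upper bound, (c) lets us assume $M\subset A$, with an error $o(1)$. For small $\varepsilon$, (b) lets us assume also that $M$ lies in the compact set $W=\{w\ge1/2\}$. Then $J_\varepsilon(M,A,w)\le\sum_TJ_\varepsilon(M,T,w)$, where the sum runs over tiles within distance $R$ of $A\cap W$. By (c), each term is at most $|T|\{h_L(\sup_Tw)+O(1/L)\}$.

Passing to the limit in the Riemann sums, we obtain
$$\int_Ah_L(w)\le\liminf_{\varepsilon\to0}\sup_MJ_\varepsilon\le\limsup_{\varepsilon\to0}\sup_MJ_\varepsilon\le\int_Ah_L(w)+O(1/L).$$
When $A$ is the unit cube and $w=t$ on $A$, the supremum equals $h_{\varepsilon^{-1/p}}(t)+o(1)$. The display then shows that $h(t)$ exists. Letting $L\to\infty$ proves the general case. □

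### 3.2. *The coverage profile.*

Let $h'$ be the right derivative of $h$, and define
$$s(t)=th'(t)-h(t),\qquad\tau(t)=\tau_{p,\beta}(t)=h'(t)-\frac{h(t)}{(\beta+1)t},\tag{6}$$
with $\tau(0)=0$. Both functions are right continuous and vanish on $[0,1)$. By convexity, $s$ is nondecreasing.

Given $\varepsilon_n\to0$, call a sequence of finite sets $M_n$ *efficient on $A$* if $J_{\varepsilon_n}(M_n,A,w)\to\int_Ah(w)$.

LEMMA 3.2. *Let $M_n$ be efficient on $A$, and let $h$ be differentiable at $w(x)$ for almost every $x\in A$. Then, for every simple set $D\subset A$:*

(i) $\varepsilon_n\#(M_n\cap D)\to\int_Ds(w)$;

(ii) $\int_{D\cap U(M_n,\varepsilon_n)}w\to\int_Dw\,\tau(w)$.

*If $A=\mathbb R^p$, then also*

(iii) $|\{w>1\}\setminus U(M_n,2^p\varepsilon_n)|\to0$.

PROOF. By (a) and Lemma 3.1, applied to $D$ and $A\setminus D$, the sequence is efficient on $D$. Lemma 3.1 for the weight $aw$ then gives
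$$\limsup_n\,(a-1)G_{\varepsilon_n}(M_n,D,w)\le\int_D\{h(aw)-h(w)\}.$$
Divide by $|a-1|$ and let $a\to1$ from each side. Dominated convergence applies, since $h$ is Lipschitz and the integrands have a common compact support. Thus $G_{\varepsilon_n}\to\int_Dwh'(w)$, and (i) follows.

Let $C_n$ be the function $C$ for $M_n$, $\varepsilon_n$ and $D$. It is nondecreasing, so
$$\int_1^aC_n(u)u^{\beta-1}du\ge C_n(1)(a^\beta-1)/\beta$$
both for $a>1$ and for $a<1$. By (5) and Lemma 3.1,
$$\limsup_n\frac{\beta+1}{\beta}(a^\beta-1)C_n(1)\le\int_D\{a^{-1}h(a^{\beta+1}w)-h(w)\}.$$
The same passage to the limit gives $(\beta+1)C_n(1)\to\int_D\{(\beta+1)wh'(w)-h(w)\}$, which is (ii).

For (iii), fix $\eta>0$ and let $E_n=\{w\ge1+2\eta\}\setminus U(M_n,2^p\varepsilon_n)$. A maximal $2R$-separated subset of $E_n$ has at least $|E_n|/(2^p\varepsilon_n)$ points. The open balls of radius $R$ about these points are disjoint from each other and from $U(M_n,\varepsilon_n)$. For large $n$, adding the points to $M_n$ raises $J_{\varepsilon_n}$ by at least $\eta2^{-p}|E_n|$. Efficiency forces $|E_n|\to0$. Now let $\eta\to0$. □

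PROPOSITION 3.1. *The profile $\tau$ is the distribution function of a law on $[1,\infty)$. It satisfies*
$$\tau(1)=s(1)=\Delta_p\qquad\text{and}\qquad\tau(t)\ge1-1/t\quad\text{for }t>0.$$

PROOF. Let $A$ be the unit cube. For $w=1$, the right side of (5) is a convex function of $a^\beta$ with slopes in $[0,(\beta+1)/\beta]$. Suprema and limits preserve this property, so $a^{-1}h(a^{\beta+1})$ has it too. Its right derivative with respect to $a^\beta$ is $\frac{\beta+1}{\beta}\tau(a^{\beta+1})$. Hence $\tau$ is nondecreasing with values in $[0,1]$.

Next, $\tau(1)=s(1)=h'(1)$, and packings give $h(t)\ge(t-1)\Delta_p$. For the reverse bound, fix $\eta\in(0,1)$. If $\|m-m'\|<2(1-\eta)R$, then
$$\int\min\{K_\varepsilon(x-m),K_\varepsilon(x-m')\}\,dx\ge\kappa\varepsilon,$$
with $\kappa\in(0,1)$ depending only on $\eta$, $p$ and $\beta$. For the constant weight $t$, deleting one of these two points lowers $G_\varepsilon$ by at most $t(1-\kappa)\varepsilon$. So for $1<t\le1/(1-\kappa)$ we may restrict attention to $2(1-\eta)R$-separated subsets of $A$. For these,
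$$J_\varepsilon\le(t-1)\varepsilon\#M\le(t-1)(1-\eta)^{-p}(\Delta_p+o(1)).$$
As $\eta$ is arbitrary, $h'(1)=\Delta_p$.

Finally, let $h$ be differentiable at $t>1$. Choose $M\subset A$ with $J_\varepsilon(M,A,t)$ within $\varepsilon^2$ of its supremum over subsets of $A$. Comparison with $M\cup\{y\}$ gives
$$t\int_{A\setminus U(M,\varepsilon)}K_\varepsilon(x-y)\,dx\le\varepsilon+\varepsilon^2,\qquad y\in A.$$
Integrating over $y\in A$ yields $t|A\setminus U(M,\varepsilon)|\le1+o(1)$. By Lemma 3.2(ii), $t(1-\tau(t))\le1$. Right continuity extends this to all $t\ge1$, and it is trivial for $t<1$. In particular, $\tau(t)\to1$ as $t\to\infty$. □

## 4. The main results.

We begin with the lower bound, in which the penalty may change arbitrarily with $n$ within the convex class. Balls that almost cover $H$ must overlap, and near the boundary of $H$ it pays to move some of them outside.

THEOREM 4.1. *Let $p\ge2$ and let $f$ satisfy* (D). *There is a $\delta>0$, depending only on $f$ and $\alpha$, such that for every admissible sequence and every sequence of convex penalties $\Phi_n$,*
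$$\liminf_nP(Z_n\triangle H)\ge\delta\qquad\text{and}\qquad\liminf_n|Z_n|\ge|H|+\delta.$$

PROOF. By (D), the finite measure $P$ is absolutely continuous with respect to $|f-c_H|\,dx$. In view of (1) and (4), the first inequality therefore implies the second, possibly with a smaller $\delta$.

If the first inequality fails for every $\delta$, a diagonal selection gives an admissible sequence and convex penalties with $P(Z_n\triangle H)\to0$. We derive a contradiction. Write $M$ and $\Phi$ for $M_n$ and $\Phi_n$, put $F(t)=Q_n(\overline B(M,t))$, and take $n$ large throughout.

*Reduction to small radii.* A fixed cube of probability greater than $1-\alpha$ can be covered by $k_n$ balls of a radius $\rho_n\to0$. Optimality and convexity give
$$\big(1-\alpha-F(\sqrt{\rho_n})\big)\Phi(\sqrt{\rho_n})\le V_{Q_n}(M)\le\Phi(\rho_n)\le\sqrt{\rho_n}\,\Phi(\sqrt{\rho_n}).$$
Let $t_2=\min(r_n,\sqrt{\rho_n})$ and $Y=\overline B(M,t_2)\subset Z_n$. Then $t_2\to0$, $F(t_2)\to1-\alpha$ and $P(Y\triangle H)\to0$.

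*Choice of constants.* Since $\Delta_p<1$, we can fix $\eta\in(0,1/3)$ with $\Delta_p(1-\eta)^{-p}<1-3\eta$. Set
$$b=\eta(\eta/3)^p,\qquad\lambda=\Big(\frac{1-\eta}{1-2\eta}\Big)^{1/p}\in(1,2),\qquad\theta=b(\lambda-1)/12.$$
Choose a closed cube $A$ and a translate $A+z$ with
$$A\subset\{c_H<f<(1+\theta)c_H\},\qquad A+z\subset\{(1-\theta)c_H<f<c_H\}.$$
Then $|A\setminus Y|\to0$ and $|(A+z)\cap Y|\to0$. Put $a=c_H|A|$.

The continuous function $\varphi(t)=|\overline B(M\cap A,t)|/|A|$ equals $|A\cap\overline B(M,t)|/|A|+o(1)$, uniformly for $t\le t_2$. Thus $\varphi(t_2)\to1$, and there are $0<t_0<t_1<t_2$ with $\varphi(t_0)=1-2\eta$ and $\varphi(t_1)=1-\eta$. By (2), $t_1\ge\lambda t_0$. Moreover,
$$1-\alpha-F(t_1)=P\big(Y\setminus\overline B(M,t_1)\big)+o(1)\ge a\eta-o(1)\ge ab/2.\tag{7}$$

*Overlap.* Let $M'$ be a maximal $2(1-\eta)t_0$-separated subset of $M\cap A$, and let $M''=(M\cap A)\setminus M'$. Write $B'_t=\overline B(M',t)$ and $B''_t=\overline B(M'',t)$. The choice of $\eta$ gives $|B'_{t_0}|\le(1-3\eta)|A|$, so $|B''_{t_0}|\ge\eta|A|$.

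A maximal $2t_0$-separated subset of $M''$ therefore has at least $\eta|A|/(v_p3^pt_0^p)$ points. The open balls of radius $t_0$ about them are disjoint. By the maximality of $M'$, each of these balls contains a ball of radius $\eta t_0$ lying in $B'_{t_0}$. Hence
$$|B'_t\cap B''_t|\ge b|A|,\qquad t\ge t_0.\tag{8}$$

*Exchange.* Let $\widetilde M=(M\setminus M'')\cup(M''+z)$ and $\widetilde F(t)=Q_n(\overline B(\widetilde M,t))$. Uniformly for $t\le t_2$,
$$\begin{aligned}\widetilde F(t)-F(t)&\ge P\big((B''_t+z)\setminus Y\big)-P(B''_t\setminus B'_t)-o(1)\\&\ge(1-\theta)c_H|B''_t|-(1+\theta)c_H|B''_t\setminus B'_t|-o(1)\\&\ge c_H|B'_t\cap B''_t|-3\theta a.\end{aligned}$$
This is at least $-3\theta a$ on $[0,t_0]$. By (8), it is at least $ab/2$ on $[t_0,t_2]$, so in particular $\widetilde F(t_2)>1-\alpha$.

Replacing $M$ by $\widetilde M$ thus raises the integrand in (3) by at most $3\theta a$ on $[0,t_0]$. By (7), it lowers the integrand by at least $ab/2$ on $[t_0,t_1]$, and it does not raise it beyond $t_1$. Convexity gives $\Phi(t_1)\ge\lambda\Phi(t_0)$, so
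$$V_{Q_n}(M)-V_{Q_n}(\widetilde M)\ge a\,\Phi(t_0)\{b(\lambda-1)/2-3\theta\}>0.$$
This contradicts the optimality of $M$. □

A penalty is *regularly varying at zero with index $q$* if $\Phi(ux)/\Phi(x)\to u^q$ as $x\downarrow0$, for each $u>0$. Examples are $x^q$ and, with $q=2$, Huber's penalty and $\log(1+x^2)$. Convexity is not required in the next theorem.

THEOREM 4.2. *Let $p\ge2$, let $f$ satisfy* (D), *and let $\Phi$ be a fixed penalty, regularly varying at zero with index $q>0$. Define $s$ and $\tau$ by* (6) *with $\beta=q/p$. There is a unique $c>0$ such that*
$$\int f\,\tau(f/c)=1-\alpha.\tag{9}$$
*For every admissible sequence and every Borel set $E\subset\mathbb R^p$,*
$$|Z_n\cap E|\longrightarrow\int_E\tau(f/c).\tag{10}$$
*The uniform law on $M_n$ converges weakly to the law with density proportional to $s(f/c)$. Furthermore,*
$$1<\lim_n\frac{|Z_n|}{|H|}<2.\tag{11}$$

PROOF. The left side of (9) is $\int P(\{f\ge ct\})\,d\tau(t)$. It is continuous in $c$, tends to $1$ as $c\to0$, and vanishes for $c\ge\max f$. The atom of $\tau$ at $1$ makes it strictly decreasing on $(0,\max f]$. So $c$ exists and is unique.

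Put $w=f/c$ and $S=\int s(w)$. Proposition 3.1 shows that $0<S<\infty$. Let $\varepsilon_n=S/k_n$ and $R_n=(\varepsilon_n/v_p)^{1/p}$. The convex function $h$ has at most countably many points of nondifferentiability, all in $[1,\infty)$. By (D), Lemma 3.2 therefore applies with $A=\mathbb R^p$.

Efficient sequences exist by Lemma 3.1, and they have $k_n(1+o(1))$ points by Lemma 3.2(i). Adding or deleting $o(k_n)$ points changes $J_{\varepsilon_n}$ by $o(1)$. Thus there is an efficient sequence $M_n^*$ with exactly $k_n$ points.

Write $F_M(u)=P(U(M,u\varepsilon_n))$. Along any efficient sequence, Lemma 3.2(ii) and (iii) give
$$F_M(1)\to1-\alpha,\qquad\liminf_nF_M(2^p)\ge P(\{f>c\})>1-\alpha.\tag{12}$$
The last inequality holds because $\tau<1$ on a right neighborhood of $1$.

The monotone functions $\phi_n(u)=\Phi(R_nu^{1/p})/\Phi(R_n)$ converge to $u^\beta$ uniformly on $[0,2^p]$. Integration by parts shows that replacing $d\phi_n$ by $d(u^\beta)$ changes the integral of a monotone $[0,1]$-valued function, over any subinterval of $[0,2^p]$, by a uniform $o(1)$. Hence, uniformly over sets $M$ of at most $k_n$ points,
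$$\begin{aligned}\frac{V_{Q_n}(M)}{\Phi(R_n)}&\ge\int_0^1\big(1-\alpha-F_M(u)\big)\,d(u^\beta)-o(1)\\&=1-\alpha-\frac{\beta c}{\beta+1}G_{\varepsilon_n}(M,\mathbb R^p,w)-o(1).\end{aligned}\tag{13}$$

For $M=M_n^*$, (13) is an equality up to $o(1)$. Indeed, by (12), the integrand of (3) in the variable $u$ eventually vanishes for $u\ge2^p$. It is uniformly $o(1)$ on $[1,2^p]$, and it equals $1-\alpha-F_M(u)+o(1)$ uniformly on $[0,1]$.

Since $V_{Q_n}(M_n)\le V_{Q_n}(M_n^*)$, it follows that
$$G_{\varepsilon_n}(M_n,\mathbb R^p,w)\ge G_{\varepsilon_n}(M_n^*,\mathbb R^p,w)-o(1).$$
As $\#M_n\le\#M_n^*$, the trimmed $k_n$-means are themselves efficient. Lemma 3.2(i) now gives the assertion about the centers.

By (12), $r_n\le2R_n$ for large $n$. The sets $Z_n$ and $U_n=U(M_n,\varepsilon_n)$ are nested, and both have probability tending to $1-\alpha$. Hence $P(Z_n\triangle U_n)\to0$.

Choose a bounded simple set $D$ with $\{w\ge1\}\subset D\subset\{w>1/2\}$. Then $|(Z_n\triangle U_n)\cap D|\to0$, and Lemma 3.2(i) gives
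$$|Z_n\setminus D|\le2^p\varepsilon_n\#(M_n\setminus D)+o(1)\to0.$$
By Lemma 3.2(ii), the uniformly bounded functions $wI_{U_n}$ converge to $w\tau(w)$ when integrated over boxes. They therefore converge when integrated against any integrable function. Taking that function to be $I_{E\cap D}/w$ proves (10).

It remains to prove (11). Let $g=\tau(f/c)$. We have $0<g<1$ on a nonempty open set, so (1) and (9) give $\int g>|H|$. For the upper bound, Proposition 3.1 gives $f(1-g)\le c$. Thus, by (9),
$$\int_{H^c}fg=\int_Hf(1-g)\le c|H|.$$
Since $f>c$ almost everywhere on $\{g>0\}$, we get $\int_{H^c}g<|H|$. Hence $\int g<2|H|$. □

REMARK 4.1. Both theorems are deterministic statements about admissible sequences. In the sample case, $k_n\to\infty$ may therefore be chosen from the data, provided that $k_n\le K_n$ for a fixed sequence with $K_n\log K_n=o(n)$. The penalties in Theorem 4.1 may also depend on the data. For $p=1$, Proposition 3.1 gives $\tau=I_{[1,\infty)}$, so the porous band is a multivariate phenomenon.

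REMARK 4.2. Under the conditions of Theorem 4.2, doubling the radius closes the holes:
$$|\overline B(M_n,2r_n)\,\triangle\,\{f>c\}|\to0.$$
To see this, take a box $D\subset\{1<w<1+\eta\}$. Then
$$|Z_n\cap D|\le(r_n/R_n)^p\varepsilon_n\#(M_n\cap D)+o(1).$$
Let $n\to\infty$ and then $\eta\to0$. Since $\tau(1)=s(1)$, we obtain $\liminf r_n/R_n\ge1$. The doubled zone thus contains $U(M_n,2^p\varepsilon_n)$ up to volume $o(1)$, and Lemma 3.2(iii) applies. Its volume outside any simple set containing $\{w\ge1\}$ tends to zero, by Lemma 3.2(i) and $r_n\le2R_n$.

The limit $\{f>c\}$ is a highest density region, but its probability is strictly greater than $1-\alpha$.

## 5. The profile in high dimension.

To compute the limit of $\tau$ as $p\to\infty$, we need an auxiliary bound on partial coverings. We have no published reference for it and include a proof.

Erdős, Few and Rogers (1964) showed that, in high dimension, equal balls of density one cover at most a fraction of about $0.92$. Hoehner and Kur (2025) obtained the limit $1-e^{-1}$ for a growing number $e^{o(\sqrt p)}$ of antipodal spherical caps. We take from them the passage to Gaussian half-spaces, where they apply the inequality of Šidák (1967).

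Our first lemma is a one-sided substitute for that inequality. Its use of centering follows Szarek and Werner (1999) and Nakamura and Tsuji (2025), and its induction resembles the capacity method of Gurvits (2008). Let $\gamma$ be standard Gaussian measure and $\Psi$ the standard normal upper tail.

LEMMA 5.1. *There is a function $\omega$, with $\omega(t)\to0$ as $t\to\infty$, such that the following holds for all large $t$, in every dimension. If $\Pi_i=\{x:\langle x,u_i\rangle\ge t_i\}$ are finitely many half-spaces with $\|u_i\|=1$ and $t_i\ge t$, then*
$$\gamma\Big(\bigcap_i\Pi_i^c\Big)\ge\exp\Big\{-(1+\omega(t))\sum_i\gamma(\Pi_i)\Big\}.$$

PROOF. Let $Y$ be a real random variable with mean zero and a log-concave density relative to the standard normal law. We first show that, uniformly in $Y$ and in $\lambda\in\mathbb R$,
$$E[e^{\lambda Y}I_{\{Y<t\}}]\ge1-(1+o(1))\Psi(t),\qquad t\to\infty.\tag{14}$$
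By the contraction theorem of Caffarelli (2000), we can write $Y=\chi(N)$, where $N$ is standard normal and $\chi$ is increasing and $1$-Lipschitz. If $\chi<t$ everywhere, Jensen's inequality proves (14).

Otherwise let $\chi(z)=t$. Taking expectations in $\chi(N)\ge t-(z-N)_+$ gives $t\le z+E(N-z)_+$. For large $t$ this implies first $z\ge t-1$ and then $z\ge t-o(1/t)$. Hence $\Psi(z)\le(1+o(1))\Psi(t)$. The Lipschitz property also gives
$$a:=E[YI_{\{Y\ge t\}}]\le(t+1)\Psi(z),$$
$$b:=E[Y^2I_{\{0<Y<t\}}]\ge(t-1)^2\{\Psi(z-1)-\Psi(z)\}.$$
Thus $a^2/b=o(\Psi(z))$. Using $e^y\ge1+y+y_+^2/2$ and $EY=0$, we bound the left side of (14) below by
$$1-\Psi(z)-\lambda a+\lambda_+^2b/2\ge1-\Psi(z)-a^2/(2b).$$
This proves (14).

For an open convex set $\Omega$ containing the origin, put
$$\mathcal I(\Omega)=\inf_\xi\int_\Omega e^{\langle\xi,x\rangle}d\gamma(x).$$
Fix $\xi$ and $i$. The integral $\Lambda=\int_\Omega e^{\langle\xi-\lambda u_i,x\rangle}d\gamma$ tends to infinity as $|\lambda|\to\infty$, so we can choose $\lambda$ to minimize it. Under the corresponding tilted probability on $\Omega$, the variable $Y=\langle x,u_i\rangle$ has mean zero. Its density relative to the normal law is log-concave, because marginals preserve log-concavity [Prékopa (1973)]. By (14),
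$$\int_{\Omega\setminus\Pi_i}e^{\langle\xi,x\rangle}d\gamma=\Lambda\,E[e^{\lambda Y}I_{\{Y<t_i\}}]\ge\mathcal I(\Omega)\{1-(1+o(1))\gamma(\Pi_i)\}.$$
Take the infimum over $\xi$ and remove the half-spaces one at a time. The lemma follows from $\mathcal I(\mathbb R^p)=1$ and $\mathcal I(\Omega)\le\gamma(\Omega)$. □

LEMMA 5.2. *There are numbers $\delta_p\to0$ with the following property. Let $M\subset\mathbb R^p$ be finite and nonempty, let $r>0$, and let $D$ be a bounded Borel set containing $\overline B(M,2r)$. With $\mu=v_pr^p\#M/|D|$,*
$$|\overline B(M,r)|\le|D|\,(1-e^{-\mu}+\delta_p\mu).$$

PROOF. Assume $r=1$ and $p$ large. All $o(1)$ terms below depend only on $p$. Put $\ell=\log p$, $\sigma=\ell/p$ and $b=p^{2/3}$, and let $N$ have law $\gamma$. The event $\mathcal E=\{|\,\|N\|^2-p\,|\le b\}$ has probability $1-o(1)$. Define
$$\Pi(z)=\{x:\|z\|^2+2\sigma\langle x,z\rangle+\sigma^2(p-b)\le1\}.$$
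On $\mathcal E$, the inequality $\|z+\sigma N\|\le1$ implies $N\in\Pi(z)$ and $\|z\|\le2$. Therefore
$$\Pr(\mathcal E)\,|\overline B(M,1)|=\int\Pr\big(y+\sigma N\in\overline B(M,1),\ \mathcal E\big)\,dy\le\int_D\gamma\Big(\bigcup_{m\in M}\Pi(y-m)\Big)dy.\tag{15}$$
Completing the square in $z$ gives
$$\begin{aligned}\int\gamma(\Pi(z))\,dz&=v_pE\big(1+\sigma^2(\|N\|^2-p+b)\big)_+^{p/2}\\&\le v_pE\exp\Big\{\frac{\ell^2}{2p}(\|N\|^2-p+b)\Big\}=v_p(1+o(1)).\end{aligned}\tag{16}$$

For $z\ne0$, $\Pi(z)$ is a half-space with threshold $(\|z\|^2+\sigma^2(p-b)-1)/(2\sigma\|z\|)$. If this threshold is below $t=\ell/4$, then
$$\|z\|<\sigma t+\sqrt{1-\sigma^2(p-b-t^2)}\le1-\big(\tfrac14-o(1)\big)\ell^2/p.$$
Such $z$ occupy volume $o(v_p)$. So the points $y$ for which some $y-m$ is of this kind occupy volume $o(1)\mu|D|$.

For all other $y$, Lemma 5.1 applies. By (16) and Jensen's inequality, the right side of (15) is at most
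$$|D|\big(1-e^{-(1+o(1))\mu}\big)+o(1)\mu|D|\le|D|\big(1-e^{-\mu}+o(1)\mu\big).$$
Finally, $\Pr(\mathcal E^c)|\overline B(M,1)|\le o(1)\mu|D|$. □

For $0\le\beta<\infty$, let $W_\beta$ have density $(\beta+1)u^\beta$ on $[0,1]$, and let $W_\infty=1$. Put $\zeta_\beta(t)=0$ for $t\le1$. For $t>1$, put
$$\zeta_\beta(t)=1-e^{-\mu},\qquad\text{where }\mu>0\text{ solves }\ t\,Ee^{-\mu W_\beta}=1.\tag{17}$$

THEOREM 5.1. *If $p\to\infty$ and the positive numbers $\beta_p$ tend to $\beta\in[0,\infty]$, then $\tau_{p,\beta_p}\to\zeta_\beta$ uniformly. In particular, for fixed $q$, the profile in Theorem 4.2 tends to the largest root $\zeta\in[0,1]$ of*
$$\zeta=1-e^{-t\zeta}.$$
*If $q/p\to\infty$, it tends to $(1-1/t)_+$.*

PROOF. Define
$$g_\beta(\mu)=E\frac{1-e^{-\mu W_\beta}}{W_\beta},\qquad\bar h_\beta(t)=\max_{\mu\ge0}\{tg_\beta(\mu)-\mu\}.$$
The unique maximizer is $0$ for $t\le1$, and is the $\mu$ of (17) for $t>1$. It is at most $t$, because $Ee^{-\mu W_\beta}\le1/\mu$. Thus $\bar h_\beta(t)$ is jointly continuous in $(\beta,t)$, and is differentiable in $t$ with derivative $g_\beta(\mu)$.

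Let $h$ be the function of Lemma 3.1 for $p$ and $\beta_p$. Placing $\lfloor\mu/\varepsilon\rfloor$ independent uniform points in the unit cube gives $h\ge\bar h_{\beta_p}$.

Conversely, let $M$ lie in the unit cube and put $\mu=\varepsilon\#M$. Let $D$ be the closed $2R$-neighborhood of the cube, so that $|D|\ge1$. For $u\le1$, Lemma 5.2 gives
$$|U(M,u\varepsilon)|\le|D|(1-e^{-\mu u})+\delta_p\mu u.$$
Hence $J_\varepsilon\le t|D|g_{\beta_p}(\mu)-(1-t\delta_p)\mu$. Since $|D|\to1$ as $\varepsilon\to0$,
$$\bar h_{\beta_p}(t)\le h(t)\le\bar h_{\beta_p}\big(t/(1-t\delta_p)\big)\qquad\text{whenever }t\delta_p<1.$$

So $h\to\bar h_\beta$ pointwise as $p\to\infty$, and by convexity $h'\to\bar h_\beta'$. For finite $\beta$ and $t>1$, (6) gives
$$\tau_{p,\beta_p}(t)\to\frac{\beta g_\beta(\mu)+\mu/t}{\beta+1}=\frac{\beta g_\beta(\mu)+\mu g_\beta'(\mu)}{\beta+1}=1-e^{-\mu},$$
where the last step is an integration by parts. For $\beta=\infty$ the limit is $g_\infty(\mu)=1-e^{-\mu}$. For $t\le1$ it is zero. The convergence is uniform because $\zeta_\beta$ is a continuous distribution function.

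The two special cases follow from $Ee^{-\mu W_0}=(1-e^{-\mu})/\mu$ and $Ee^{-\mu W_\infty}=e^{-\mu}$. □

REMARK 5.1. The limits are iterated: first $k\to\infty$, then $p\to\infty$. We give no rate in $k$, and make no claim about moderate $k$ in high dimension.

## 6. Examples and applications.

Write $\varrho=\lim|Z_n|/|H|$ for the ratio in Theorem 4.2, and let $T$ have distribution function $\tau$. By (10),
$$\varrho=E\,|\{f\ge cT\}|\,/\,|H|.\tag{18}$$

*The plane.* Let $p=q=2$. We use the moment theorem of Fejes Tóth (1972), as Bourne, Schmitzer and Wirth (2018) did. For $k$ centers in a square, it bounds the integral of a nonincreasing function of $d(x,M)$ by $k$ times the corresponding integral over a centered regular hexagon with $1/k$ of the area. Hexagonal lattices attain the bound asymptotically. Scaling to $R=1$, we obtain
$$h(t)=\sup_{a>0}\frac{t\Gamma(a)-\pi}{a},$$
where $\Gamma(a)$ is the integral of $2(1-\|x\|^2)_+$ over the centered regular hexagon of area $a$.

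The function $\Gamma-a\Gamma'$ increases from $0$ to $\pi$ on $(0,2\sqrt3]$. For $t>1$, the maximizer solves $t(\Gamma-a\Gamma')=\pi$, and (6) gives $\tau=(2\Gamma-a\Gamma')/(2a)$. This equals $1$ when the hexagon lies in the unit disk. Otherwise
$$a=2\sqrt3\cos^2\theta,\qquad\Gamma=\pi-16\int_0^\theta\sin^4u\,du,\qquad0\le\theta\le\pi/6,$$
and therefore
$$t=\frac{\pi}{\pi-6\theta+2\sin2\theta+\frac12\sin4\theta},\qquad\tau(t)=\frac{\pi-6\theta+3\sin2\theta}{2\sqrt3\cos^2\theta}.$$
The limit is porous exactly where $1\le f/c<4\pi/(5\sqrt3)\approx1.451$. The holes take up at most $1-\pi/\sqrt{12}\approx9.3\%$ of this band, so the effect is mild in the plane.

*Normal distributions.* Let $P$ be any nonsingular normal law on $\mathbb R^p$. Let $p\to\infty$ with $\alpha$ fixed and $q/p\to\beta\in[0,\infty]$. We claim that
$$\varrho\to e^{EL}\,Ee^{-L},\qquad\text{where }e^L\text{ has distribution function }\zeta_\beta.\tag{19}$$

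Put $L_p=\log T\ge0$. By Theorem 5.1, $L_p\to L$ in law, and by Proposition 3.1, $\Pr(L_p>x)\le e^{-x}$. Half the squared Mahalanobis norm has a gamma distribution function $F_p$ with shape $p/2$. Let $y$ and $y_H$ be its values on $\{f=c\}$ and $\{f=c_H\}$. Equation (9) reads
$$EF_p(y-L_p)=F_p(y_H)=1-\alpha.$$
By the central limit theorem, both $y$ and $y_H$ equal $p/2+(z+o(1))\sqrt{p/2}$, where $\Psi(z)=\alpha$.

The standardized gamma densities converge uniformly to the normal density $\varphi$. Multiply the identity
$$F_p(y)-F_p(y_H)=E\{F_p(y)-F_p(y-L_p)\}$$
by $\sqrt{p/2}$. The left side becomes $(\varphi(z)+o(1))(y-y_H)$, and the right side tends to $\varphi(z)EL$ by uniform integrability. Thus $y-y_H\to EL$. By (18), $\varrho=E\{(y-L_p)_+/y_H\}^{p/2}$, and bounded convergence gives (19).

Let $\xi$ be a standard exponential variable. For $\beta=0$ we may take $e^L=\xi/(1-e^{-\xi})$. Then
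$$EL=1-\gamma_E,\qquad Ee^{-L}=\int_0^\infty\frac{e^{-u}-e^{-2u}}{u}\,du=\log2.$$
For $\beta=\infty$ we may take $L=\xi$. Hence
$$\varrho\to e^{1-\gamma_E}\log2\approx1.058\quad(q\text{ fixed}),\qquad\varrho\to e/2\approx1.359\quad(q/p\to\infty).$$
Neither constant depends on $\alpha$ or on the covariance matrix. For the standard normal law, the population zone with $k=1$ is exactly $H$ [G-G-M (1999), Section 5], so many centers do worse than one.

*The factor 2 is sharp.* Fix $\alpha$. Let $\psi$ be a continuous, strictly decreasing probability density on $[0,\infty)$. In every dimension, $f(x)=\psi(v_p\|x\|^p)$ is a density satisfying (D), and the volumes of its upper level sets do not depend on $p$.

Take $\Phi(x)=x^{p^2}$ and let $p\to\infty$. By Theorem 5.1, the left side of (9) converges to $\int(\psi-c)_+$, uniformly in $c$. Consequently
$$\varrho\to\frac1v\int_0^\infty\Big(1-\frac{c_*}{\psi}\Big)_+,\qquad\text{where}\quad\int_0^\infty\min(\psi,c_*)=\alpha,\quad\int_0^v\psi=1-\alpha.\tag{20}$$

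Now fix $\eta\in(0,1)$. Let $\psi$ tend in $L^1$ to the step density that equals $1$ on $[0,1-\alpha]$ and $\eta$ on the adjacent interval of length $\alpha/\eta$. Then
$$v\to1-\alpha,\qquad c_*\to c_\eta=\frac{\alpha\eta}{\alpha+\eta(1-\alpha)}.$$
For $c>0$, the map $u\mapsto(1-c/u)_+$ is Lipschitz and vanishes near zero. So the limit in (20) tends to its value for the step density, which is
$$1-c_\eta+\frac{\alpha}{\alpha+\eta(1-\alpha)}.$$
This tends to $2$ as $\eta\to0$. Thus, for every $\alpha$, the supremum of $\varrho$ over dimensions, power penalties and spherical unimodal densities satisfying (D) is exactly $2$.
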